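# Estimating the Structural Error of Direct Preference Optimization at a Near-Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) can represent only Bradley–Terry preferences, so part of its excess logistic risk survives any increase in model size or data. Existing theory bounds this structural error by cycle statistics but does not determine its value. We show that it can be measured, for arbitrary preferences and without training a model, almost as cheaply as a held-out loss. Our procedure estimates it to additive accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2})$ pairwise comparisons, collected in $O(\log(1/\varepsilon))$ rounds. The bound is independent of the prompt and response spaces, needs no smoothness or boundedness, and covers cyclic and deterministic preferences. It is optimal up to logarithmic factors. The proof combines a sharp stability inequality for the best Bradley–Terry risk with a QuickSort-based variance reduction. We also show that conventional data collection cannot match this rate. With a bounded number of comparisons per prompt, no number of prompts permits uniformly consistent estimation, and giving every prompt the same budget requires $\tilde\Omega(\varepsilon^{-4})$ comparisons.

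## 1 Introduction

Language models are commonly aligned by asking annotators which of two responses they prefer. Reward modeling (Christiano et al., 2017) and DPO (Rafailov et al., 2023) both fit these judgments with the Bradley–Terry (BT) model (Bradley & Terry, 1952), in which the log-odds of a preference is a difference of two scores. Real preferences need not have this form.

Wills et al. (2026) ask how the resulting structural error can be distinguished from the errors caused by limited capacity and data. They bound it by the triangle-curl of the preference log-odds. They leave open both a data-based diagnostic and the treatment of deterministic preferences. The distinction matters whenever a validation loss stops improving, because it decides whether a larger network could help or a different preference model is needed.

There are two reasons to expect the structural error to be hard to measure. First, it is an infimum over all functions of the prompt and response, and a trained network bounds this infimum from one side only. Second, it is unstable. Reversing a fraction $\delta$ of the labels of a perfect ranking raises it from zero to order $\sqrt\delta$. Sampling errors of order $N^{-1/2}$ therefore suggest an estimation rate of only $N^{-1/4}$.

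We show that the minimax rate is nevertheless $N^{-1/2}$, up to logarithmic factors, over all preference distributions.

**Contributions.** Our main result, Theorem 9, estimates the structural error and the lowest DPO loss attainable by any policy from $\tilde O(\varepsilon^{-2})$ comparisons. The excess risk of a trained policy can thus be split empirically into its removable and irremovable parts. Theorem 11 shows that the number of comparisons is nearly optimal and that they must be spread very unevenly across prompts.

The upper bound rests on two further results. Theorem 4 shows that the best BT risk is Lipschitz in the square root of a one-dimensional function, the slack in Landau's inequalities for tournament scores. Theorem 8 estimates this square root at a near-parametric rate. Its key step is that a single run of QuickSort on inconsistent comparisons gives nearly optimal cuts, in an averaged relative sense, at all thresholds together.

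### 1.1 Related Works

Wills et al. (2026, Theorem 9) bound the structural error above by a multiple of the triangle-curl. They also bound it below when true and fitted probabilities stay away from zero and one. Dong et al. (2026) give related bounds using weighted cycle sums. The ratio between the two bounds of Wills et al. diverges as preferences become decisive. We therefore estimate the error itself.

Georgakopoulos & Tyros (2016) test the BT condition with a number of queries independent of the number of items. Each of their queries returns an exact probability, and their test does not estimate the distance to the model. Makur & Singh (2025) give minimax tests from noisy comparisons under regularity conditions, with sample sizes that grow with the number of items. Singh & Davidov (2026) study lack of fit for cardinal comparisons. Estimating a best-in-class risk without learning a predictor has been studied for other classes by Blum & Hu (2018), Kong & Valiant (2018) and Backurs et al. (2020).

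Several of our tools are known. The BT fit depends only on Borda scores (Zermelo, 1929; Siththaranjan et al., 2024). The feasible scores were characterized by Landau (1953) and Moon (1963), and linked to BT models through entropy by Joe (1988) and Aldous & Kolesnik (2018). QuickSort on tournaments was analyzed by Ailon et al. (2008), and Lemma 6 adapts results of Ailon & Mohri (2008). We use multilevel Monte Carlo (Giles, 2008) and moment-matching lower bounds (Lepski et al., 1999; Cai & Low, 2011). Moment matching has also been applied to repeated binary observations by Vinayak et al. (2019) and to heterogeneous ranking by Aiyer & Shao (2026).

## 2 Background and Problem Setup

We use the model of Wills et al. (2026). A distribution $D$ generates a prompt $X$, two conditionally independent responses $Y,Y'\sim p(\cdot\mid X)$, and a label $A\in\{-1,+1\}$. The preference probability
$$\eta(x,y,y')=\mathbb P(A=1\mid x,y,y')\in[0,1]$$
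is measurable and satisfies $\eta(x,y,y')+\eta(x,y',y)=1$. We impose no other condition on $D$.

Write $\sigma(r)=1/(1+e^{-r})$ and $\ell(r)=\log(1+e^{-r})$, and let $h$ be the binary entropy. The symbols $c,C$ denote positive universal constants, and $\mathbb E[Z;\mathcal A]$ means $\mathbb E[Z\mathbf 1_{\mathcal A}]$.

**Structural error.** A predictor $f$ has logistic risk $\mathcal L(f)=\mathbb E\,\ell(Af(X,Y,Y'))$. For a score $s$, let $\Delta_s(x,y,y')=s(x,y)-s(x,y')$. DPO minimizes $\mathcal L(f_\pi)$, where $f_\pi=\Delta_{s_\pi}$ and $s_\pi=\tau\log(\pi/\pi_{\rm ref})$. Taking infima over all measurable functions, define
$$\mathcal L^*=\inf_f\mathcal L(f)=\mathbb E\,h(\eta),\qquad \mathcal L_{\rm BT}=\inf_s\mathcal L(\Delta_s),\qquad \mathcal E=\mathcal L_{\rm BT}-\mathcal L^*.$$
We call $\mathcal L_{\rm BT}$ the *risk floor* and $\mathcal E$ the *structural error*. Equivalently, $\mathcal E$ is the Kullback–Leibler distance from $\eta$ to the BT family. Every policy satisfies
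$$\mathcal L(f_\pi)-\mathcal L^*=\big[\mathcal L(f_\pi)-\mathcal L_{\rm BT}\big]+\mathcal E. \tag{1}$$
The bracket collects the errors due to capacity, data and optimization.

**Comparison access.** We count the labels needed to estimate these quantities in the following model.

**Assumption 1.** A procedure may draw independent prompts and, for each drawn prompt $x$, independent responses from $p(\cdot\mid x)$. It may adaptively request comparisons between responses drawn for the same prompt. Each request, including a repeated one, returns a fresh label with law given by $\eta$.

This covers a newly sampled annotator for each comparison, as well as a deterministic judge.

## 3 The Risk Floor and the Landau Slack

This section expresses the risk floor through a one-dimensional function and determines how accurately that function must be known. Proofs are given in Appendix A.

### 3.1 Borda Scores and Cuts

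The *Borda score* of a response is its win rate $b_x(y)=\mathbb E[\eta(x,y,Y')\mid X=x]$. Let $\mu_x$ be the law of $b_x(Y)$ given $X=x$, which has mean $1/2$.

Put $\psi(r)=\log(e^{r/2}+e^{-r/2})$. For a law $\mu$ on $[0,1]$ and independent $B,B'\sim\mu$, define
$$\Lambda_\mu(\varphi)=\mathbb E\,\psi\big(\varphi(B)-\varphi(B')\big)-\mathbb E\big[\varphi(B)(2B-1)\big],\qquad \Phi(\mu)=\inf_{\varphi\text{ bounded}}\Lambda_\mu(\varphi).$$

**Lemma 2.** *The infimum over scores of the conditional risk at prompt $x$ is $\Phi(\mu_x)$. Moreover, $\mathcal L_{\rm BT}=\mathbb E\,\Phi(\mu_X)=\inf_\pi\mathcal L(f_\pi)$.*

Define the *Landau slack* of $\mu$ by
$$G_\mu(t)=\tfrac12(1-t)^2-\mathbb E(B-t)_+,\qquad t\in\mathbb R,$$
and write $G_x=G_{\mu_x}$. For a strict deterministic ranking, $\mu_x$ is uniform and the slack vanishes on $[0,1]$.

The slack has an interpretation through cuts. Fix a prompt and suppress it from the notation. A *cut* is a random variable $\chi\in\{0,1\}$, jointly distributed with $Y$. The response is *high* if $\chi=1$ and *low* otherwise. With $(Y',\chi')$ an independent copy, set
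$$q=\mathbb E\chi,\qquad F=\mathbb E\big[\chi(1-\chi')\,\eta(Y',Y)\big].$$
Thus $F$ measures how often a low response beats a high one.

**Lemma 3.** *For every cut and every $t\in\mathbb R$,*
$$G(t)=F+\tfrac12(t-1+q)^2-\mathbb E\big[(b(Y)-t)_+-\chi\,(b(Y)-t)\big]. \tag{2}$$
*Consequently, $G(t)$ is the minimum over cuts of $F+\frac12(t-1+q)^2$. In particular, $G\ge0$ and $\sqrt{2G}$ is $1$-Lipschitz on $\mathbb R$.*

### 3.2 Stability Inequality

Let $\mathcal M$ be the convex set of laws on $[0,1]$ with mean $1/2$ and nonnegative slack. It contains every $\mu_x$.

**Theorem 4.** *For all $\mu,\mu'\in\mathcal M$,*
$$|\Phi(\mu)-\Phi(\mu')|\le 8\sqrt2\int_0^1\Big|\sqrt{G_\mu(t)}-\sqrt{G_{\mu'}(t)}\Big|\,dt. \tag{3}$$
*Moreover, for every prompt $x$,*
$$c\int_0^1\sqrt{G_x(t)}\,dt\le\Phi(\mu_x)\le8\sqrt2\int_0^1\sqrt{G_x(t)}\,dt. \tag{4}$$

The constants do not depend on the range of the optimal scores, which may be infinite. By (4), the square roots in (3) cannot be removed.

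As an example, let responses be uniform on $[0,1]$ and let $\eta_\delta(y,y')=1-\delta$ for $y>y'$. This describes a population in which a fraction $\delta$ of annotators hold the reverse ranking. Write $\mathcal E_\delta$ for its structural error.

**Corollary 5.** *There are universal constants $0<c_0\le C_0$ and $0<\delta_0\le1/12$ such that $\delta\mapsto\mathcal E_\delta$ is continuous on $[0,\delta_0]$ and $c_0\sqrt\delta\le\mathcal E_\delta\le C_0\sqrt\delta$ there.*

The triangle-curl, which is the mean squared sum of the log-odds around a triangle, equals $\log^2((1-\delta)/\delta)$ in this example. It diverges while the structural error tends to zero.

## 4 Estimation of the Structural Error

By Theorem 4, it suffices to estimate $\sqrt G$. The error in $G(t)$ must therefore shrink wherever $G(t)$ is small. Identity (2) makes this possible, because for a nearly optimal cut all three terms on its right side are small. We first construct such cuts, then estimate the slack at one prompt, and finally average over prompts. Throughout, $N\ge2$ is a power of two.

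**QuickSort ranks.** Fix a prompt. Draw $N$ reference responses and give them independent uniform priorities in $[0,1]$. QuickSort takes the item of smallest priority as pivot, compares every other item with it, places the winners above and the losers below, and recurses on both groups. Let $\mathcal T$ be the record of this run.

To *rank* a fresh response $Y$, give it an independent priority and follow the course it would have taken in the run. Compare it with successive pivots until its priority is the smallest in its current group. Then compare it with all other members of that group. Let $\xi$ be the fraction of the $N$ references placed below $Y$. The record $\mathcal T$ is not modified, so ranked responses $(Y,\xi)$ are i.i.d. given $\mathcal T$.

**Lemma 6.** *Averaged over $\mathcal T$, the rank $\xi$ is uniform on $\{0,1/N,\dots,1\}$ and $\mathbb E[\xi\mid Y]=b(Y)$. In expectation, building $\mathcal T$ takes $O(N\log N)$ comparisons and ranking a response takes $O(\log N)$.*

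Given $\mathcal T$, let $q(t)$ and $F(t)$ refer to the cut $\chi=\mathbf 1\{\xi>t\}$, and put
$$J(t)=F(t)+\tfrac12\big(t-1+q(t)\big)^2.$$
Lemma 3 gives $J\ge G$. The next lemma is an approximate converse.

**Lemma 7.** *For every prompt,*
$$\mathbb E\int_0^1\frac{J(t)}{G(t)+1/N}\,dt\le C\log^2N.$$

**Multilevel averages.** Given jointly distributed approximations $W_1,W_2,W_4,\dots,W_N$ to a random variable, set $W_{1/2}=0$ and define
$$\mathrm{ML}_N(W)=\sum_{m\in\{1,2,4,\dots,N\}}\frac mN\sum_{i=1}^{N/m}\Big(W_m^{(m,i)}-W_{m/2}^{(m,i)}\Big).$$
The copies indexed by $(m,i)$ are independent.

**The estimator at one prompt.** After building $\mathcal T$, proceed as follows.

1. Rank $N$ fresh responses. Let $\hat q(t)$ be the fraction with $\xi>t$, and put $\hat c(t)=t-1+\hat q(t)$.

2. An *$m$-star* consists of a centre and $m$ opponents, all freshly drawn and ranked, with one comparison between the centre and each opponent. At threshold $t$, let $\chi$ indicate that the centre is high. Let $\hat u_m$ be the fraction of the comparisons in which a low response beats a high one. Let $\hat v_m$ be the fraction in which both are high and the centre wins, or both are low and the centre loses. Define
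$$W_m(t)=\tfrac12\hat u_m-\big(\hat u_m-\hat v_m+(2\chi-1)\hat c(t)\big)_+.$$
The first $m/2$ opponents of the same star give $W_{m/2}(t)$.

3. Using $N/m$ stars at level $m$, the same for every $t$, set
$$\hat G(t)=\Big(\tfrac12\hat c(t)^2+\mathrm{ML}_N(W(t))\Big)_+.$$

4. Fix a finite $N^{-1/2}$-net of $\mathcal M$ for the distance $\|\sqrt{G_\mu}-\sqrt{G_{\mu'}}\|_{L^2[0,1]}$. Such a net exists because the slacks are uniformly bounded and $1$-Lipschitz on $[0,1]$. Choose $\hat\mu$ in the net to minimize $\|\sqrt{G_{\mu}}-\sqrt{\hat G}\|_{L^2[0,1]}$, and output $\hat\Phi_N(x)=\Phi(\hat\mu)$.

**Theorem 8.** *For every prompt $x$, this procedure uses $O(N\log^2N)$ comparisons in expectation and satisfies*
$$\mathbb E\int_0^1\Big(\sqrt{\hat G}-\sqrt{G_x}\Big)^2dt\le\frac{C\log^3N}{N},\qquad \mathbb E\big(\hat\Phi_N(x)-\Phi(\mu_x)\big)^2\le\frac{C\log^3N}{N}.$$

A second multilevel average examines many prompts briefly and a few prompts in depth. This gives the main result.

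**Theorem 9 (Distribution-free estimation).** *Let $\varepsilon,\alpha\in(0,1/2)$. Under Assumption 1, there is a procedure that uses at most*
$$C\,\varepsilon^{-2}\log^7(1/\varepsilon)\log(1/\alpha)$$
*prompts, responses and comparisons, in at most $C\log(1/\varepsilon)$ rounds, and has the following guarantee. For every $D$, with probability at least $1-\alpha$, its outputs satisfy*
$$|\hat{\mathcal L}_{\rm BT}-\mathcal L_{\rm BT}|\le\varepsilon,\qquad|\hat{\mathcal E}-\mathcal E|\le\varepsilon.$$

The procedure never inspects the content of a prompt or response. With a single prompt and finitely many items, it estimates the normalized maximum log-likelihood of the BT model at a cost independent of the number of items.

**Corollary 10.** *Let $\pi$ be a fixed policy whose loss $\ell(Af_\pi)$ has variance at most $V_\pi$. With $O((1+V_\pi)\varepsilon^{-2}\log(1/\alpha))$ further held-out comparisons, both terms on the right of (1) can be estimated within $\varepsilon$ with probability at least $1-\alpha$.*

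In particular, one can certify that no network of any size, trained on any amount of data, would substantially lower the DPO loss of $\pi$.

### 4.1 Lower Bounds

**Theorem 11.** *There is a universal $c>0$ such that the following hold for all $\varepsilon\in(0,c)$ and all procedures satisfying Assumption 1.*

*(a) Suppose a procedure uses at most $T$ comparisons and distinguishes exact BT preferences from $\mathcal E\ge\varepsilon$ with probability at least $2/3$. Then $T\ge c\,\varepsilon^{-2}$, even if there is only one prompt.*

*(b) Suppose a procedure draws at most $n$ prompts, requests at most $L$ comparisons on each, and estimates $\mathcal E$ within $\varepsilon$ with probability at least $2/3$ for every $D$. Then*
$$n\ge c\,\varepsilon^{-2}\qquad\text{and}\qquad L\cdot\min\{L,\log(2n)\}\ge c\,\varepsilon^{-2}.$$

Part (a) and Theorem 9 show that the label complexity is $\tilde\Theta(\varepsilon^{-2})$. Measuring the structural error is thus essentially no harder than detecting it.

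Part (b) constrains how the labels are allocated. Even with unlimited prompts, some prompt must receive $\Omega(1/\varepsilon)$ comparisons. With polynomially many prompts, some prompt must receive $\tilde\Omega(\varepsilon^{-2})$. An equal allocation therefore costs $nL=\Omega(\varepsilon^{-4}/\log(1/\varepsilon))$.

## 5 Conclusion

The structural error of DPO can be separated from capacity and estimation error using preference data alone. For arbitrary preferences, $\tilde\Theta(\varepsilon^{-2})$ comparisons are necessary and sufficient, provided that a few prompts are examined in depth.

Several questions remain. We have not optimized the logarithmic factors or analyzed the running time of step 4. We do not know whether adaptivity is necessary, or whether the rate persists when the two responses come from different policies. Finally, the risk floor concerns logistic loss on the comparison distribution. Its relation to the quality of generated responses is a separate question.

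## References

- N. Ailon, M. Charikar and A. Newman (2008). Aggregating inconsistent information: ranking and clustering. *J. ACM* 55(5).
- N. Ailon and M. Mohri (2008). An efficient reduction of ranking to classification. *COLT*. arXiv:0710.2889.
- S. Aiyer and H. Shao (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- D. Aldous and B. Kolesnik (2018). To stay discovered: on tournament mean score sequences and the Bradley–Terry model. arXiv:1811.06662.
- A. Backurs, A. Blum and N. Gupta (2020). Active local learning. arXiv:2008.13374.
- A. Blum and L. Hu (2018). Active tolerant testing. *COLT*.
- R. A. Bradley and M. E. Terry (1952). Rank analysis of incomplete block designs: I. *Biometrika* 39.
- T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
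- P. Christiano et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- J. Dong, Y. Yu and P. Poupart (2026). The representation-rationalizability tradeoff in reward learning. arXiv:2606.00291.
- A. Georgakopoulos and K. Tyros (2016). The Bradley–Terry condition is $L_1$-testable. arXiv:1609.05194.
- M. B. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- H. Joe (1988). Majorization, entropy and paired comparisons. *Ann. Statist.* 16.
- W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- H. G. Landau (1953). On dominance relations and the structure of animal societies: III. *Bull. Math. Biophys.* 15.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- A. Makur and J. Singh (2025). Minimax hypothesis testing for the Bradley–Terry–Luce model. *IEEE Trans. Inf. Theory* 71(12).
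- J. W. Moon (1963). An extension of Landau's theorem on tournaments. *Pacific J. Math.* 13.
- R. Rafailov et al. (2023). Direct preference optimization: your language model is secretly a reward model. *NeurIPS*.
- R. Singh and O. Davidov (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.
- A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell (2024). Distributional preference learning: understanding and accounting for hidden context in RLHF. *ICLR*.
- R. K. Vinayak, W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- J. Wills, Y. Li, Y. Ying and D.-X. Zhou (2026). Statistical learning theory for direct preference optimization. arXiv:2610.25856.
- E. Zermelo (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.* 29.

## A Omitted Proofs

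When a prompt is fixed, we suppress it and write $b$ for $b(Y)$.

### A.1 Proof of Lemma 2

Fix a prompt and a score of finite conditional risk. Clipping the score to $[-R,R]$ moves each difference toward zero, so it increases the loss pointwise by at most $\log 2$. By dominated convergence as $R\to\infty$, bounded scores suffice.

For bounded $s$, the identity $\ell(Ar)=\psi(r)-Ar/2$ and reciprocity give
$$\mathbb E\,\ell(A\Delta_s)=\mathbb E\,\psi\big(s(Y)-s(Y')\big)-\mathbb E\big[s(Y)(2b-1)\big].$$
Replacing $s(Y)$ by $\varphi(b)=\mathbb E[s(Y)\mid b]$ preserves the second term. By Jensen's inequality it does not increase the first. This proves the first claim, and hence $\mathcal L_{\rm BT}\ge\mathbb E\Phi(\mu_X)$.

For the converse, enumerate the polynomials with rational coefficients as $\varphi_1,\varphi_2,\dots$. They are dense in $L^1(\mu)$ for every $\mu$, and $\Lambda_\mu$ is continuous on $L^1(\mu)$. Thus $\Phi(\mu_x)=\inf_k\Lambda_{\mu_x}(\varphi_k)$ is measurable in $x$.

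Given $\varepsilon>0$, let $k(x)$ be the first index that comes within $\varepsilon$ of this infimum. The score $s(x,y)=\varphi_{k(x)}(b_x(y))$ has risk at most $\mathbb E\Phi(\mu_X)+\varepsilon$. It is bounded at each prompt, so $\pi\propto\pi_{\rm ref}e^{s/\tau}$ is a policy with $f_\pi=\Delta_s$. ∎

### A.2 Proof of Lemma 3

Reciprocity gives $\mathbb E[\chi\chi'\eta(Y,Y')]=q^2/2$ and $\mathbb E[\chi(1-\chi')\eta(Y,Y')]=q(1-q)-F$. Adding these yields $\mathbb E[\chi b]=q-q^2/2-F$. Therefore
$$\tfrac12(1-t)^2-\mathbb E[\chi(b-t)]=F+\tfrac12(t-1+q)^2,$$
which is (2).

The integrand in (2) is nonnegative and vanishes for $\chi=\mathbf 1\{b>t\}$. This gives the minimum formula. It follows that $\sqrt{2G}$ is an infimum of the $1$-Lipschitz functions $t\mapsto\sqrt{2F+(t-1+q)^2}$. ∎

### A.3 Proofs of Theorem 4 and Corollary 5

Fix $R>0$, and let $\Phi_R(\mu)$ be the minimum of $\Lambda_\mu$ over $|\varphi|\le R$. The minimum is attained because $\Lambda_\mu$ is convex and continuous on a bounded, closed, convex subset of $L^2(\mu)$. Also, $\Phi_R\downarrow\Phi$ as $R\to\infty$.

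For laws $\nu,\nu'$ on $[-R,R]$, define
$$K(\nu,\nu')=\iint\psi(r-r')\,d\nu(r)\,d\nu'(r'),\qquad S_\nu(r)=\int\sigma(r-r')\,d\nu(r'),$$
$$g_\nu(t)=\min_{|r|\le R}\Big\{2\int\psi(r-r')\,d\nu(r')-r(2t-1)\Big\}-K(\nu,\nu).$$
The map $S_\nu:\mathbb R\to(0,1)$ is a smooth bijection with positive derivative. Since $\psi'=\sigma-\frac12$, the expression in braces has derivative $2(S_\nu(r)-t)$. Its unique minimizer $r_\nu(t)$ is therefore $S_\nu^{-1}(t)$ clipped to $[-R,R]$. Hence $g_\nu'=-2r_\nu$ is Lipschitz, and
$$|g_\nu''(t)|\le\frac{2}{S_\nu'(S_\nu^{-1}(t))}\qquad\text{for almost every }t\in(0,1). \tag{5}$$

**Lemma 12.** *We have $\Phi_R(\mu)=\min_\nu\int g_\nu\,d\mu$. If $\varphi^*$ attains $\Phi_R(\mu)$, then the law $\nu$ of $\varphi^*(B)$ attains this minimum, and $\varphi^*(B)=r_\nu(B)$ almost surely.*

*Proof.* If $\Gamma,\Gamma'$ are independent standard Gumbel variables, then $\Gamma-\Gamma'$ is logistic and $\psi(r)=\frac12\mathbb E|r+\Gamma-\Gamma'|$. Let $H_\nu$ be the distribution function of $\nu$ convolved with the Gumbel law. For independent integrable $U,U'$ with distribution functions $H,\tilde H$, we have $\mathbb E|U-U'|=\int(H+\tilde H-2H\tilde H)$. This gives the energy-distance identity
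$$2K(\nu,\nu')-K(\nu,\nu)-K(\nu',\nu')=\int(H_\nu-H_{\nu'})^2\ge0.$$
For any $\nu$, let $\nu'$ be the law of $r_\nu(B)$. Then
$$\int g_\nu\,d\mu=2K(\nu,\nu')-K(\nu,\nu)-\mathbb E[r_\nu(B)(2B-1)]\ge\Lambda_\mu(r_\nu)\ge\Phi_R(\mu).$$
If $\nu$ is the law of $\varphi^*(B)$, substituting $r=\varphi^*(t)$ in the definition of $g_\nu$ gives $\int g_\nu\,d\mu\le\Lambda_\mu(\varphi^*)=\Phi_R(\mu)$. So equality holds, and $\varphi^*(t)$ is the minimizer for $\mu$-almost every $t$. ∎

**Lemma 13.** *Let $\mu\in\mathcal M$ and let $\nu$ be the law of $\varphi^*(B)$. Then $G_\mu(S_\nu(r))\le8\,S_\nu'(r)^2$ for every $r\in\mathbb R$.*

*Proof.* Put $Z=\varphi^*(B)$, and consider the BT preferences $\sigma(z-z')$ on responses with law $\nu$. Their Borda score is $\tilde B=S_\nu(Z)$, which has mean $1/2$. By Lemma 12, $\tilde B$ equals $B$ clipped to $[S_\nu(-R),S_\nu(R)]$.

For $t\ge S_\nu(-R)$, we have $(\tilde B-t)_+\le(B-t)_+$. For smaller $t$, we have $\mathbb E(\tilde B-t)_+=\frac12-t\le\mathbb E(B-t)_+$. Thus $G_\mu$ is at most the slack of these BT preferences.

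Apply Lemma 3 to them with $t=S_\nu(r)$ and $\chi=\mathbf 1\{Z>r\}$. Set $M_+=\mathbb E[e^{r-Z};Z>r]$ and $M_-=\mathbb E[e^{Z-r};Z\le r]$. Since $\sigma(z)\le e^z$, we have $F\le M_+M_-$ and
$$|t-1+q|=\big|\mathbb E[\sigma(r-Z);Z>r]-\mathbb E[\sigma(Z-r);Z\le r]\big|\le\max\{M_+,M_-\}.$$
Hence $G_\mu(t)\le\frac12(M_++M_-)^2$. Finally, $\sigma'(z)\ge e^{-|z|}/4$ gives $M_++M_-\le4S_\nu'(r)$. ∎

*Proof of (3).* Let $\mu_\lambda=(1-\lambda)\mu+\lambda\mu'$, whose slack is $G_\lambda=(1-\lambda)G_\mu+\lambda G_{\mu'}$. By Lemma 12, $\lambda\mapsto\Phi_R(\mu_\lambda)$ is a minimum of affine functions with bounded slopes, so it is Lipschitz. At a point of differentiability in $(0,1)$, its derivative is $\int g_\nu\,d(\mu'-\mu)$, where $\nu$ is the law that Lemma 12 associates with $\mu_\lambda$.

Write $g_\nu(z)=g_\nu(0)+g_\nu'(0)z+\int_0^1g_\nu''(t)(z-t)_+\,dt$. Since $\mu$ and $\mu'$ have equal means, (5) and Lemma 13 give
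$$\Big|\frac{d}{d\lambda}\Phi_R(\mu_\lambda)\Big|=\Big|\int_0^1g_\nu''\,(G_\mu-G_{\mu'})\,dt\Big|\le4\sqrt2\int_0^1\frac{|G_\mu-G_{\mu'}|}{\sqrt{G_\lambda}}\,dt,$$
with $0/0=0$. For each $t$,
$$\int_0^1\frac{|G_\mu-G_{\mu'}|}{\sqrt{G_\lambda}}\,d\lambda=2\Big|\sqrt{G_\mu}-\sqrt{G_{\mu'}}\Big|.$$
This proves (3) for $\Phi_R$.

The uniform law is the Borda law of $\eta_0$. Its value of $\Phi$ is zero, as the scores $s(y)=\kappa y$ with $\kappa\to\infty$ show. Letting $R\to\infty$ now shows that $\Phi$ is finite on $\mathcal M$ and satisfies (3). ∎

*Proof of (4).* The upper bound is (3) with $\mu'$ uniform. For the lower bound, take $\mu=\mu_x$ in Lemma 13 and substitute $t=S_\nu(r)$ to obtain
$$\int_0^1\sqrt{G_x}\,dt\le\sqrt8\int_{\mathbb R}S_\nu'(r)^2\,dr.$$
Let $m_j=\nu([j,j+1))$ for $j\in\mathbb Z$. On $[i,i+1)$ we have $S_\nu'\le\sum_jm_je^{1-|i-j|}$. Young's convolution inequality gives
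$$\int (S_\nu')^2\le C\sum_jm_j^2\le C\,\mathbb P(|Z-Z'|\le1),$$
where $Z,Z'\sim\nu$ are independent. Since $\Phi_R(\mu_x)$ is the conditional risk of the score $\varphi^*\circ b_x$, it is at least $\ell(1)\,\mathbb P(|Z-Z'|\le1)$. Let $R\to\infty$. ∎

*Proof of Corollary 5.* The Borda law of $\eta_\delta$ is uniform on $[\delta,1-\delta]$. On this interval its slack is
$$\frac{2\delta t(1-t)-\delta^2}{2(1-2\delta)},$$
and elsewhere in $[0,1]$ it is $\frac12\min\{t,1-t\}^2$. By Theorem 4, the risk floor is continuous in $\delta$ and of order $\sqrt\delta$ for $\delta\le1/4$. Subtracting $\mathcal L^*=h(\delta)=o(\sqrt\delta)$ proves the claim. ∎

### A.4 Proof of Lemma 6

Generate in advance one label for each pair among the references and $Y$, and run QuickSort on all $N+1$ items. Until $Y$ becomes a pivot, its group and the pivots it meets agree with those of the reference run. Once $Y$ has been a pivot, its position is fixed. Hence $N\xi$ is the position of $Y$ in the full run, and ranking $Y$ uses exactly the comparisons of that run that involve $Y$. Exchangeability shows that the position is uniform.

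Next, in any fixed tournament, the expected number of items placed below an item $y$ equals the number it beats. We prove this by induction on the size, writing $\to$ for "beats".

The claim is immediate conditional on $y$ being the first pivot. Suppose the first pivot is $w\ne y$. By the induction hypothesis applied within the group of $y$, its expected position minus its number of wins is
$$\#\{z:y\to w\to z\to y\}-\#\{z:z\to w\to y\to z\}.$$
Summed over $w$, both terms count the cyclic triangles through $y$, so they cancel. Averaging over the references and labels gives $\mathbb E[\xi\mid Y]=b(Y)$.

For the cost, consider a group of size $k$ with win counts $d_1,\dots,d_k$ inside the group. A triple has at most one item that beats both others, and at most one that loses to both. So the expected number of pairs that remain together after one pivot is
$$\frac1k\sum_i\left[\binom{d_i}2+\binom{k-1-d_i}2\right]\le\frac2k\binom k3\le\frac23\binom k2.$$
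In a run on $n$ items, it follows that
$$\mathbb E\,\#\{\text{pairs sharing a group after }j\text{ levels}\}\le(2/3)^jn^2. \tag{6}$$
The expected total cost is therefore at most $\sum_{j\ge0}\min\{n,(2/3)^jn^2\}=O(n\log n)$. By exchangeability, the expected number of comparisons involving $Y$ is $2/(N+1)$ times the expected total for $n=N+1$. ∎

### A.5 Proof of Lemma 7

Put $\gamma=1/N$. All expectations here include $\mathcal T$. By Lemma 6, $\xi$ can be coupled to within $\gamma$ of a uniform variable on $[0,1]$. Hence $\mathbb E(\xi-t)_+\le\frac12(1-t)^2+\gamma$ for $t\in[0,1]$. Since $\mathbb E[\xi\mid Y]=b$, we also have $\mathbb E(b-t)_+=\mathbb E[\xi-t;\,b>t]$. Subtracting gives
$$\mathbb E[(t-\xi)_+;\,b>t]+\mathbb E[(\xi-t)_+;\,b\le t]\le G(t)+\gamma. \tag{7}$$
On the other hand, averaging (2) over $\mathcal T$ gives
$$\mathbb EJ(t)=G(t)+\mathbb E[b-t;\ \xi\le t<b]+\mathbb E[t-b;\ b\le t<\xi]. \tag{8}$$
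Both displays concern misplaced responses. In (7) they are weighted by $|\xi-t|$, and in (8) by $|b-t|$. We compare the two weights scale by scale.

Consider the middle term of (8). The part with $b-t\le\gamma$ is at most $\gamma$. Split the remainder according to $d<b-t\le2d$, where $d\in\{\gamma,2\gamma,\dots,1/2\}$. For each $d$, partition $[0,1)$ into $1/d$ intervals $I=[a,a+d)$. On $I$, define
$$Z(t)=\mathbb E[(t-\xi)_+;\ b>a+d].$$
By (7), $Z\le G+\gamma$ on $I$. Also $0\le Z\le1$, and $Z$ is Lipschitz with $Z'(t)=\mathbb P(\xi\le t,\ b>a+d)$ almost everywhere. For $t\in I$, the condition $b-t>d$ implies $b>a+d$. Therefore
$$\int_I\frac{\mathbb E[b-t;\ \xi\le t,\ d<b-t\le2d]}{G(t)+\gamma}\,dt\le4d\int_I\frac{Z'(t)}{Z(t)+\gamma}\,dt\le4d\log(1+N).$$
Summing over the $1/d$ intervals and the $\log_2N$ scales gives $C\log^2N$.

The last term of (8) is handled identically with $Z(t)=\mathbb E[(\xi-t)_+;\,b<a]$, for which $-Z'(t)=\mathbb P(\xi>t,\ b<a)$. ∎

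### A.6 Proof of Theorem 8

We first record the standard multilevel bound.

**Lemma 14.** *If $\mathbb EW_1^2\le V$ and $\mathbb E(W_m-W)^2\le V/m$ for every level $m$, then $\mathbb E(\mathrm{ML}_N(W)-\mathbb EW)^2\le CV\log N/N$.*

*Proof.* The estimator has mean $\mathbb EW_N$, so its squared bias is at most $V/N$. Since $\mathbb E(W_m-W_{m/2})^2\le6V/m$, each of the $1+\log_2N$ independent levels has variance at most $6V/N$. ∎

Fix $t\in[0,1]$. In Steps 1 and 2 we condition on $\mathcal T$ and $\hat q$.

*Step 1: the target.* Let $u$ and $v$ be the conditional means of $\hat u_m$ and $\hat v_m$ given the ranked centre. Then $\mathbb Eu=2F$. Put $t'=t+\hat q-q$, so that $\hat c=t'-1+q$.

A high centre has $b=1-q-u+v$, and a low centre has $b=1-q+u-v$. In both cases,
$$(b-t')_+-\chi(b-t')=\rho,\qquad\text{where }\rho=\big(u-v+(2\chi-1)\hat c\big)_+.$$
Set $W=u/2-\rho$. Applying (2) at $t'$ with the same cut gives
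$$G(t')=\tfrac12\hat c^2+\mathbb EW. \tag{9}$$

*Step 2: the variance.* We first show that
$$\mathbb P(v\le r)\le4r\qquad\text{for all }r\ge0. \tag{10}$$
Let $\mathcal H$ be the set of high ranked responses with $v\le r$, and let $\theta$ be its probability. By reciprocity, the probability that a centre and an opponent both lie in $\mathcal H$ and the centre wins is $\theta^2/2$. This probability is also at most $\mathbb E[v;\mathcal H]\le r\theta$, so $\theta\le2r$. The same argument with losses applies to low responses, which proves (10).

Write $a=|\hat c|$ and $\rho_m=\hat u_m/2-W_m$. Given the centre, $m\hat u_m$ and $m\hat v_m$ are binomial. So $\hat u_m$ and $\hat v_m$ have conditional variances at most $u/m$ and $v/m$. We bound $\mathbb E(\rho_m-\rho)^2$ on two events.

On $\{v\le2(u+a)\}$, the conditional mean of $(\rho_m-\rho)^2$ is at most $2(u+v)/m$. On this event $v\le4u$ or $v\le4a$, so (10) gives
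$$\mathbb E[v;\ v\le2(u+a)]\le4\,\mathbb Eu+64a^2.$$
The contribution of this event is at most $C(F+a^2)/m$.

On $\{v>2(u+a)\}$, we have $\rho=0$ and
$$\rho_m\le|\hat u_m-u|+(u+a)\mathbf 1\{\hat v_m<v/2\}.$$
Chernoff's inequality bounds the conditional probability of $\{\hat v_m<v/2\}$ by $e^{-mv/8}$. The conditional mean of $\rho_m^2$ is thus at most
$$2u/m+4u^2e^{-mu/4}+4a^2e^{-mv/8}.$$
Now $ue^{-mu/4}\le4/m$, and by (10),
$$\mathbb Ee^{-mv/8}=\int_0^\infty\frac m8e^{-mr/8}\,\mathbb P(v\le r)\,dr\le\frac{32}m.$$
This event also contributes at most $C(F+a^2)/m$.

It follows that $\mathbb E(W_m-W)^2\le C(F+\hat c^2)/m$. Moreover, $|W_1|\le\hat u_1+a$, so $\mathbb EW_1^2\le4F+2\hat c^2$. Taking a positive part cannot increase the distance to $G(t')\ge0$. Lemma 14 and (9) therefore yield
$$\mathbb E\big[(\hat G(t)-G(t'))^2\mid\mathcal T,\hat q\big]\le C(F+\hat c^2)\frac{\log N}N. \tag{11}$$

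*Step 3: removing the conditioning.* Let $\zeta=\hat q-q=t'-t$ and $\gamma=1/N$. Binomial moment bounds give $\mathbb E\zeta^2\le\gamma$ and $\mathbb E\zeta^4\le C\gamma^2$. We have $F+\hat c^2\le4J(t)+2\zeta^2$. The Lipschitz property in Lemma 3 gives
$$|G(t')-G(t)|\le\sqrt{2G(t)}\,|\zeta|+\zeta^2/2.$$
Combining these facts with (11) and $G\le J$, we obtain
$$\mathbb E\big(\hat G(t)-G(t)\big)^2\le C\big(\mathbb EJ(t)+\gamma\big)\frac{\log N}N. \tag{12}$$

*Step 4: square roots.* For $y,z\ge0$,
$$(\sqrt y-\sqrt z)^2\le\gamma+\frac{2(y-z)^2}{z+\gamma}.$$
Indeed, if $z\ge\gamma$, the left side is at most $(y-z)^2/z$. If $z<\gamma$, it is at most $|y-z|\le\gamma+(y-z)^2/\gamma$. Applying this inequality, then (12), then Lemma 7, gives
$$\mathbb E\int_0^1\big(\sqrt{\hat G}-\sqrt G\big)^2dt\le\gamma+\frac{C\log N}N\int_0^1\frac{\mathbb EJ+\gamma}{G+\gamma}\,dt\le\frac{C\log^3N}N.$$
By the choice of $\hat\mu$ and the triangle inequality,
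$$\big\|\sqrt{G_{\hat\mu}}-\sqrt G\big\|_2\le2\big\|\sqrt{\hat G}-\sqrt G\big\|_2+N^{-1/2}.$$
Inequality (3) now gives the bound for $\hat\Phi_N$.

The procedure ranks $N+\sum_m(N/m)(m+1)=O(N\log N)$ responses and makes $O(N\log N)$ comparisons within stars. By Lemma 6, its expected cost is $O(N\log^2N)$. ∎

### A.7 Proofs of Theorem 9 and Corollary 10

*The risk floor.* For a random prompt $X$, put $W=\Phi(\mu_X)\in[0,\log2]$. Let $W_1=0$, and let $W_m=\hat\Phi_m(X)$ for $m\ge2$, using separate runs at the same prompt. By Theorem 8, Lemma 14 applies with $V=C\log^3N$. By Lemma 2, $\mathrm{ML}_N(W)$ then estimates $\mathcal L_{\rm BT}$ with mean squared error at most $C\log^4N/N$. Its expected cost is at most
$$\sum_m\frac Nm\cdot Cm\log^2N=O(N\log^3N).$$

*The Bayes risk.* Draw $(X,Y,Y')$, and let $\hat\eta_m$ be the win frequency in $m$ repeated comparisons. Conditional on the triple, $\mathbb E(\sqrt{\hat\eta_m}-\sqrt\eta)^2\le1/m$, and the same holds for $1-\hat\eta_m$ and $1-\eta$. The function $r\mapsto-r^2\log r^2$ is $2$-Lipschitz on $[0,1]$. Hence
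$$\mathbb E\big(h(\hat\eta_m)-h(\eta)\big)^2\le16/m.$$
By Lemma 14, the multilevel average of $h(\hat\eta_m)$ estimates $\mathcal L^*$ with mean squared error at most $C\log N/N$, using $O(N\log N)$ comparisons.

*Budget, rounds and confidence.* Choose a power of two $N$ of order $\varepsilon^{-2}\log^4(1/\varepsilon)$, with a sufficiently large constant. By Chebyshev's inequality, both estimates are within $\varepsilon/2$ with probability at least $9/10$.

All reference runs can proceed in parallel, one level per round, and then so can all rankings. The remaining comparisons take one round. There are polynomially many runs in $N$, each on at most $N+1$ items. By (6) and a union bound, $C\log N$ rounds suffice with probability at least $19/20$. By Markov's inequality, $CN\log^3N$ comparisons suffice with probability at least $19/20$. The number of prompts and responses is deterministically $O(N\log^2N)$.

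Stop and output zero if either limit is reached. The resulting procedure succeeds with probability at least $4/5$. Run $O(\log(1/\alpha))$ independent copies in parallel and take the median of each estimate. By Hoeffding's inequality, both medians are within $\varepsilon/2$ with probability at least $1-\alpha$. Their difference is $\hat{\mathcal E}$. This proves Theorem 9.

For Corollary 10, apply Theorem 9 with $(\varepsilon/2,\alpha/2)$. Estimate $\mathcal L(f_\pi)$ to the same accuracy and confidence by a median of sample means, and subtract $\hat{\mathcal L}_{\rm BT}$. ∎

### A.8 Proof of Theorem 11

Under $\eta_\delta$, each comparison of distinct responses reports their true order, flipped by an independent $\mathrm{Bern}(\delta)$ bit.

*Part (a).* Take $\delta=(\varepsilon/c_0)^2$, so that $\mathcal E_\delta\ge\varepsilon$. The output laws under $\eta_\delta$ and $\eta_0$ differ by at most $T\delta$ in total variation.

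Now couple the run under $\eta_0$ with the run under the exact BT model $\sigma(\kappa(y-y'))$. At most $T$ pairs are compared, so by dominated convergence the probability that the runs differ tends to zero as $\kappa\to\infty$. A successful procedure therefore needs $T\delta\ge1/3$. ∎

Part (b) uses the following approximation bound.

**Lemma 15.** *Let $0<\bar\delta\le\delta_0$ and $k\ge1$. Every polynomial $P$ of degree at most $k$ satisfies*
$$\sup_{0\le\delta\le\bar\delta}|P(\delta)-\mathcal E_\delta|\ge c\sqrt{\bar\delta}/k.$$

*Proof.* Write the supremum as $d\sqrt{\bar\delta}$. If $kd>1$ there is nothing to prove, so assume $kd\le1$. The polynomial
$$Q(z)=\frac{P(\bar\delta z^2)-P(0)}{z\sqrt{\bar\delta}}$$
is odd and has degree less than $2k$. By Corollary 5,
$$c_0-2d/z\le Q(z)\le C_0+2d/z\qquad\text{for }0<z\le1.$$
Let $M=\max_{[-1,1]}|Q|$. Bernstein's inequality $|Q'(z)|\le2kM/\sqrt{1-z^2}$ gives $|Q(z)|\le4kM|z|$ for $|z|\le1/2$. So $M$ is attained at some $z\ge1/(4k)$, and $M\le C_0+8kd\le C_0+8$.

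At $z=c_0/(8k(C_0+8))$ we obtain $c_0-2d/z\le Q(z)\le c_0/2$. Hence $d\ge c_0z/4\ge c/k$. ∎

*Part (b).* We may assume $n,L\ge1$. Let prompts be uniform on $[0,1]$, divided into $M$ equal cells. On cell $j$ use the preferences $\eta_{\delta_j}$, where $\delta_1,\dots,\delta_M$ are i.i.d. from a prior $\Pi$ on $[0,\delta_0]$.

By Lemma 2, $\mathcal E=M^{-1}\sum_j\mathcal E_{\delta_j}$. As $M\to\infty$, this converges in probability to $\int\mathcal E_\delta\,d\Pi$, and the $n$ prompts fall in distinct cells with probability tending to one. On that event the output depends on $\Pi$ only through $n$ independent strings of $L$ flip bits, however the procedure adapts.

Suppose two priors $\Pi_0,\Pi_1$ give joint laws of these strings within total variation $1/10$. Then
$$2\varepsilon\ge\Big|\int\mathcal E_\delta\,d(\Pi_1-\Pi_0)\Big|. \tag{13}$$
Otherwise, thresholding the estimate would distinguish the priors with advantage at least $1/3-o(1)$.

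First take priors on $\{0,\delta_0\}$ that give $\delta_0$ mass $\frac12\pm c'/\sqrt n$. For a small constant $c'$, Pinsker's inequality gives the total variation condition. Then (13) yields $n\ge c\,\varepsilon^{-2}$.

Next set $k=\min\{L,\lceil\log_2(10n)\rceil\}$ and $\bar\delta=\delta_0k/L$. We use the following consequence of the Hahn–Banach and Riesz theorems. If a continuous function on a compact interval has uniform distance $d$ from the polynomials of degree at most $k$, then there are two probability measures with equal moments up to order $k$ under which its integrals differ by $2d$. By Lemma 15, there are thus moment-matched priors on $[0,\bar\delta]$ with
$$\Big|\int\mathcal E_\delta\,d(\Pi_1-\Pi_0)\Big|\ge\frac{c}{\sqrt{Lk}}.$$

Given $\delta$, a string $\omega\in\{0,1\}^L$ has probability $\prod_i\big(1-\omega_i+\delta(2\omega_i-1)\big)$. The absolute values of the coefficients of $\delta^j$, summed over $\omega$, are at most $\binom Lj2^j$. Terms with $j\le k$ cancel between the priors. The two laws of a string therefore coincide if $k=L$. Otherwise their total variation distance is at most
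$$\sum_{j>k}\binom Lj(2\bar\delta)^j\le\sum_{j>k}\Big(\frac{2e\delta_0k}{j}\Big)^j\le2^{-k}\le\frac1{10n}.$$
In both cases (13) applies and gives $Lk\ge c\,\varepsilon^{-2}$. Since $k\le C\min\{L,\log(2n)\}$, the proof is complete. ∎
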